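# Sharp Autocorrelation Bounds for Thresholded Margins under Reversible Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

The precision of a fixed-vote margin certificate on a reversible Markov stream is governed by the integrated autocorrelation time $\tau_{\rm int}$ of a yes/no statistic. This can be far below the spectral worst case $2t_{\rm rel}-1$. We ask whether it can be far below for every classifier at once, and determine exactly how far. Every reversible chain has an event with $\tau_{\rm int}\ge t_{\rm rel}-1$, and the leading constant is best possible. The bound follows from a comparison of spectral measures: an explicit random threshold of any statistic multiplies its decay rate by at most $1+\xi^2$, with $\xi$ Cauchy, as measured by every convex decreasing test function. The comparison also gives the sharp floor $\operatorname{erfc}\sqrt{t/t_{\rm rel}}$ for the largest autocorrelation of an event. For statistics with $K+1$ values, the guaranteed fraction of the relaxation time is exactly a step-function Hardy constant $c_K$, with $c_1=1/2$, $c_2=0.639\ldots$ and $1-c_K\sim3/(2K)$. One family of heavy-traffic queues is extremal for all $K$ and all time scales. We deduce a certificate lower bound on every reversible chain, and show that without reversibility the loss from thresholding can approach three.

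## 1 Introduction

A voting classifier produces a real-valued margin, but its certificate is computed from a binary quantity: whether that margin falls below a threshold. On dependent data, thresholding changes the effective sample size. A statistic and its level sets can decorrelate at different speeds.

Habib and Shihab (2026) study this effect for fixed votes. Their Proposition 5 bounds the autocorrelation time of a thresholded margin by $2t_{\rm rel}-1$, with equality only if the centered indicator is a slowest eigenfunction. They observe that a two-valued statistic need not be one, and they exhibit a statistic for which a relaxation-time correction is far too wide. Their lower bound uses sticky-refresh chains, where every centered statistic is an eigenfunction. On most chains no centered indicator is an eigenfunction. This raises a question: **on a given chain, how much faster than the relaxation time can all classifiers mix?**

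Cheeger's inequality only supplies an event with $\tau_{\rm int}$ of order $\sqrt{t_{\rm rel}}$. The correlation and capacity inequalities reviewed below recover the order $t_{\rm rel}$, with a loss of constant factors. Constants matter here, because they set the width of a confidence interval. Our contribution is the exact answer.

For binary statistics, we show that the largest possible saving is a factor of two, and we find the sharp bound at each time scale. For statistics with any prescribed number of values, we identify the optimal constant and its asymptotics. A single family of birth–death chains proves all these bounds sharp. Finally, a nonreversible construction breaks the factor of two.

## 2 Setting and Related Work

Let $(Z_t)$ be a stationary, irreducible, aperiodic Markov chain on a finite set with at least two states. Write $P$ for its kernel and $\pi$ for its stationary law. The chain is reversible except in Theorem 6. Inner products and norms are those of complex $L^2(\pi)$. Put

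$$\mathcal L=I-P,\qquad \mathcal E(g)=\langle\mathcal Lg,g\rangle=\tfrac12\sum_{z,z'}\pi(z)P(z,z')|g(z)-g(z')|^2 .$$

Let $t_{\rm rel}=1/(1-\lambda_2)$, where $\lambda_2$ is the second-largest eigenvalue of $P$. This agrees with the convention of Habib and Shihab when $\lambda_2\ge0$.

For nonconstant $g$, let $\nu_g$ be the spectral probability measure of $\mathcal L$ at $g-\pi g$. It is supported in $(0,2)$ and has mean $\mathcal E(g)/\operatorname{Var}g$. The autocorrelations and their one-sided sum are

$$\rho_k(g)=\int(1-x)^k\,d\nu_g(x),\qquad T(g)=\sum_{k\ge0}\rho_k(g)=\int\frac{d\nu_g(x)}x .$$

Thus $\tau_{\rm int}(g)=2T(g)-1$ and $\max_gT(g)=t_{\rm rel}$. We identify events with their indicators and exclude the two trivial events. When $Z_t=(X_t,Y_t)$, a fixed vote $F$ has margin $M_F(x,y)=yF(x)$ and risk $\pi(M_F\le0)$.

**Definition 1 (Relaxation time visible through $K+1$ levels).** For $K\ge1$, let $T_K$ be the maximum of $T(g)$ over nonconstant real statistics with at most $K+1$ values. In particular, $T_1=\max_AT(A)$.

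The closest earlier results compare events with general functions. Peyre (2013) proves the sharp inequality $\rho\le\tau'(1+|\log\tau'|)$ between the maximal correlation $\rho$ of two $\sigma$-fields and its restriction $\tau'$ to events. Applied to a lazy chain at a lag of order $t_{\rm rel}$, it gives $T_1\gtrsim t_{\rm rel}$. Hermon (2023, Section 1.4) also gives a variant of Cheeger's inequality with indicator test functions and no square-root loss. Miller, Walkington and Wang (2018) determine the spectral gap within a factor of four from effective resistances between disjoint sets $A,B$; see also Schild (2018). Applying Thomson's principle to $\mathbf 1_A/\pi(A)-\mathbf 1_B/\pi(B)$ turns their result into $T_2\ge t_{\rm rel}/4$.

The quantity $T_K$ also appears in molecular kinetics. Hummer and Szabo (2015) reduce a chain to a few cells by matching the integrated correlations of the cell indicators. Martini et al. (2016) choose the cells to maximize the slowest time scale of the reduced model. To our knowledge, the worst-case ratio $T_K/t_{\rm rel}$ has not been determined for any $K$.

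Our proof uses three classical ideas: the random threshold in the proof of Cheeger's inequality, the Mellin diagonalization of Hardy's operator, and the mean-residual-life isometry of survival analysis (Efron and Johnstone 1990). The forms we need are proved in the supplement.

## 3 Slow Thresholds under Reversible Dependence

Let $f$ be a nonconstant real statistic with values $a_0<\dots<a_r$. Define

$$A_i=\{f\le a_i\},\qquad q_i=\pi(A_i),\qquad y_i=\mathbb E(a_i-f)_+,\qquad \gamma=1-\rho_1(f).$$

**Theorem 1 (Threshold comparison).** *The weights*

$$w_i=\frac{(y_{i+1}^2-y_i^2)(1-q_i)}{q_i\operatorname{Var}f},\qquad 0\le i<r,$$

*sum to one. For every convex nonincreasing $\psi:(0,\infty)\to[0,\infty)$,*

$$\sum_{i<r}w_i\int\psi\,d\nu_{A_i}\ \ge\ \mathbb E\,\psi\big(\gamma(1+\xi^2)\big),$$

*where $\xi$ is standard Cauchy.*

The weights depend only on the marginal law of $f$. They serve every reversible dynamics and every $\psi$ simultaneously.

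The proof shows that, for the purpose of evaluating quadratic forms, a random threshold is equivalent to a Cauchy mixture of complex statistics. Each of these has exactly the variance of $f$ and at most $1+\xi^2$ times its Dirichlet energy. Jensen's inequality then gives the bound. The details are in Appendix S2.

**Corollary 2 (Every chain has a slow event).**

1. *Every fixed vote with nonconstant margin has a threshold $\theta\in[-1,1)$ such that*
$$\tau_{\rm int}\big(\mathbf 1\{M_F\le\theta\}\big)\ge\frac{\rho_1(M_F)}{1-\rho_1(M_F)}.$$

2. *Every reversible chain satisfies*
$$t_{\rm rel}-1\ \le\ \max_A\tau_{\rm int}(A)\ \le\ 2t_{\rm rel}-1 .$$

3. *Let $k\ge1$. If $k$ is even or $P$ has nonnegative spectrum, then*
$$\max_A\rho_k(A)\ge\mathbb E\Big(1-\frac{1+\xi^2}{t_{\rm rel}}\Big)_+^k .$$
*The right side tends to $\operatorname{erfc}\sqrt s$ when $t_{\rm rel}\to\infty$ and $k/t_{\rm rel}\to s$. For the continuous-time chain $e^{-t\mathcal L}$, the largest autocorrelation of an event at time $t$ is at least $\operatorname{erfc}\sqrt{t/t_{\rm rel}}$.*

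*In parts 2 and 3 the event can be taken to be a sublevel set of any $\lambda_2$-eigenfunction.*

At $s$ relaxation times, Peyre's inequality gives an autocorrelation of order $e^{-s}/s$ for large $s$. Part 3 improves this to order $e^{-s}/\sqrt s$.

### 3.1 A certificate lower bound on every chain

An event $A$ is the error set of a one-voter classifier: take $X=Z$, $Y\equiv1$ and $F=1-2\cdot\mathbf 1_A$. Its margin tail equals its risk at every $\theta\in(0,1)$. Let $\Phi$ be the standard normal distribution function and $z_\delta=\Phi^{-1}(1-\delta)$.

**Corollary 3 (Chain-by-chain lower bound).** *Suppose $t_{\rm rel}>1$. There is an event $A$, with $p=\pi(A)$, for which the following holds. Let $C_n=C_n(Z_{1:n})$ satisfy*

$$\liminf_{n\to\infty}\ \inf_{P'}\ \mathbb P_{P'}\big(\pi'(A)\le C_n\big)\ge1-\delta,$$

*where $P'$ ranges over the reversible kernels in some neighborhood of $P$, and $\pi'$ is its stationary law. Then for every $x>0$,*

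$$\limsup_{n\to\infty}\mathbb P_P\bigg(C_n<p+x\sqrt{\frac{(t_{\rm rel}-1)\,p(1-p)}n}\bigg)\le\Phi(x-z_\delta).$$

The proof, in Appendix S3, combines Corollary 2 with the standard local efficiency argument for reversible chains (Greenwood and Wefelmeyer 1999).

Habib and Shihab's experiments include intervals that inflate the binomial variance by $t_{\rm rel}$. Up to an additive one, that is the least inflation that can be valid for all classifiers on any reversible chain. Sticky-refresh chains require $2t_{\rm rel}-1$. Theorem 5 gives chains where $(1+o(1))t_{\rm rel}$ suffices.

## 4 Several Levels: Exact Constants, an Extremal Chain, and Reversibility

A statistic with more values can follow a slow mode more closely. Define

$$c_K=\frac14\sup_h\frac{\int_0^\infty\big(\frac1s\int_0^sh\big)^2ds}{\int_0^\infty h^2\,ds},\tag{1}$$

where $h$ ranges over the nonzero real step functions $\sum_{j=1}^K\alpha_j\mathbf 1_{(0,s_j)}$. Hardy's inequality says that $c_K\le1$.

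**Theorem 4 (Bound for $K+1$ levels).** *For every nonconstant real $f$, some step function of $f$ with at most $K$ jumps has $T\ge c_K/(1-\rho_1(f))$. In particular, every reversible chain satisfies*

$$T_K\ge c_K\,t_{\rm rel}.$$

*With $W$ denoting Lambert's function,*

$$c_1=\frac12,\qquad c_2=\frac{1+W(1/e)}2=0.6392\ldots,\qquad c_K=1-\frac{3+o(1)}{2K}.$$

The inequality follows by replacing the random threshold with a randomly rescaled step function. The asymptotics come from a variational problem for exponential splines with $K$ free knots. Both arguments are in Appendix S4.

**Theorem 5 (Simultaneous sharpness).** *There is a sequence of lazy birth–death chains with $t_{\rm rel}\to\infty$ along which*

$$\frac{T_K}{t_{\rm rel}}\to c_K\quad\text{for every }K,$$

*and $\max_A\rho_k(A)\to\operatorname{erfc}\sqrt s$ whenever $k/t_{\rm rel}\to s\in(0,\infty)$. Consequently, the infimum of $T_K/t_{\rm rel}$ over reversible chains is exactly $c_K$.*

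These chains are queues in heavy traffic whose busy periods start rarely. The upper bounds in Appendix S5 cover all events and all $(K+1)$-valued statistics, including those that are not monotone in the queue length.

For nonreversible chains, $T(g)=\sum_{k\ge0}\rho_k(g)$ is still defined and still determines the asymptotic variance.

**Theorem 6 (The factor two needs reversibility).** *For every $\varepsilon>0$ there is a finite, irreducible, aperiodic chain with*

$$\max_gT(g)\ge(3-\varepsilon)\max_AT(A).$$

The chain runs around a long cycle and occasionally restarts through one of many rare side paths. A real-valued statistic can weight the side paths so heavily that their fluctuations reinforce those on the cycle. An indicator cannot. Appendix S6 gives the construction.

## 5 Discussion and Conclusion

**Limitations and scope.** The bounds concern variance inflation relative to independent sampling. The slow event may be rare, so its absolute variance may be small. It need not be realizable within a prescribed base class. For a given vote, Corollary 2(1) applies, but its threshold may be nonpositive. Corollary 3 is asymptotic in $n$ for a fixed chain. For nonreversible chains, we do not know whether any universal factor is valid; Theorem 6 shows only that it would be at least three. All results are analytic, and no experiments are reported.

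**Summary.** A statistic-specific certificate can be much narrower than a spectral one for a particular classifier. Uniformly over classifiers, the saving in autocorrelation time on a slow reversible chain is at most a factor of two. The full range of possibilities is bounded by two examples: sticky-refresh chains, where thresholding loses nothing, and heavy-traffic queues, where it loses the most at every number of levels and every time scale.

---

# Supplement

## S1 Positioning against prior work

| Quantity | Consequence of earlier work | This paper (sharp) |
|---|---|---|
| $T_1$ | order $\sqrt{t_{\rm rel}}$ (Cheeger); order $t_{\rm rel}$ (Peyre) | $t_{\rm rel}/2$ |
| $T_2$ | $t_{\rm rel}/4$ (Miller–Walkington–Wang) | $0.6392\ldots\times t_{\rm rel}$ |
| $T_K$ | no $K$-dependent universal bound known to us | $c_Kt_{\rm rel}$, with $1-c_K\sim3/(2K)$ |
| $\max_A\rho_k(A)$, lazy chain, $k/t_{\rm rel}\to s$ | root $x\le1$ of $x(1-\log x)=e^{-s}$ (Peyre) | $\operatorname{erfc}\sqrt s$ |

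*Table S1: Lower bounds valid for reversible chains.*

## S2 Proof of Theorem 1 and Corollary 2

*Step 1: an isometry.* For $0\le i<r$ put $e_i=1-\mathbf 1_{A_i}/q_i$. These functions are centered, and

$$\langle e_i,e_j\rangle=\frac1{q_{\max(i,j)}}-1=\sum_{l=\max(i,j)+1}^r\mu_l,\qquad \mu_l=\frac1{q_{l-1}}-\frac1{q_l}.$$

Note that $y_0=0$ and $y_{i+1}-y_i=q_i(a_{i+1}-a_i)$. For $V:[0,\infty)\to\mathbb C$ with $V(0)=0$, define

$$JV=\sum_{i<r}\big(V(y_{i+1})-V(y_i)\big)e_i .$$

Expanding the square and telescoping gives

$$\|JV\|^2=\sum_{l=1}^r\mu_l|V(y_l)|^2.\tag{S1}$$

The statistic $JV$ is a centered function of $f$. Its increment between $f=a_i$ and $f=a_{i+1}$ is

$$\frac{V(y_{i+1})-V(y_i)}{q_i}=\frac{V(y_{i+1})-V(y_i)}{y_{i+1}-y_i}\,(a_{i+1}-a_i).\tag{S2}$$

Hence $J(\mathrm{id})=f-\pi f$. Also, if $V$ is $\Lambda$-Lipschitz, then $|JV(z)-JV(z')|\le\Lambda|f(z)-f(z')|$, so $\mathcal E(JV)\le\Lambda^2\mathcal E(f)$.

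*Step 2: complex powers.* For real $\xi$, let $V_\xi(y)=y^{1+\mathrm i\xi}$, with $V_\xi(0)=0$, and put $f_\xi=JV_\xi$. Since $|V_\xi(y)|=y$, equation (S1) gives $\|f_\xi\|^2=\operatorname{Var}f$. Since $|V_\xi'|^2=1+\xi^2$, we have $\mathcal E(f_\xi)\le(1+\xi^2)\mathcal E(f)$. The mean of $\nu_{f_\xi}$ is therefore at most $\gamma(1+\xi^2)$. Convexity and monotonicity of $\psi$ give

$$\langle\psi(\mathcal L)f_\xi,f_\xi\rangle\ge\psi\big(\gamma(1+\xi^2)\big)\operatorname{Var}f.\tag{S3}$$

Here and below, $\psi(\mathcal L)$ acts on centered functions.

*Step 3: random rescaling.* Let $U$ be a nonzero real linear combination of indicators $\mathbf 1_{(u,\infty)}$ with $u>0$. Then $\omega(x)=e^{-x}U(e^x)$ lies in $L^1(\mathbb R)\cap L^2(\mathbb R)$. Let $\kappa$ be the probability measure with density proportional to $|\widehat\omega|^2$, where $\widehat\omega(\xi)=\int e^{-\mathrm i\xi x}\omega(x)\,dx$. For $b\in\mathbb R$ put

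$$U_b(y)=e^bU(e^{-b}y),\qquad g_b=JU_b .$$

For $y>0$ we have $U_b(y)=y\,\omega(\log y-b)$. Plancherel's theorem gives, for $y,y'>0$,

$$\int U_b(y)U_b(y')\,db=\Big(\int\omega^2\Big)\int V_\xi(y)\overline{V_\xi(y')}\,d\kappa(\xi).$$

Since $JV$ is linear in $(V(y_1),\dots,V(y_r))$, every self-adjoint operator $B$ on centered functions satisfies

$$\int\langle Bg_b,g_b\rangle\,db=\Big(\int\omega^2\Big)\int\langle Bf_\xi,f_\xi\rangle\,d\kappa(\xi).$$

Taking $B=I$ gives $\int\|g_b\|^2db=(\int\omega^2)\operatorname{Var}f$. Draw $b$ with density proportional to $\|g_b\|^2$. Taking $B=\psi(\mathcal L)$ and using (S3) gives

$$\mathbb E_b\int\psi\,d\nu_{g_b}\ \ge\ \int\psi\big(\gamma(1+\xi^2)\big)\,d\kappa(\xi).\tag{S4}$$

*Step 4: one threshold.* Take $U=\mathbf 1_{(1,\infty)}$. Then $\int\omega^2=1/2$ and $|\widehat\omega(\xi)|^2=1/(1+\xi^2)$, so $\kappa$ is standard Cauchy. We have $g_b=e^be_i$ when $y_i\le e^b<y_{i+1}$, and $g_b=0$ when $e^b\ge y_r$. The $i$th range of $b$ has probability

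$$\frac{\frac12(y_{i+1}^2-y_i^2)\|e_i\|^2}{\frac12\operatorname{Var}f}=w_i .$$

Since $\nu_{e_i}=\nu_{A_i}$, inequality (S4) proves Theorem 1. $\square$

For Corollary 2, take $\psi(x)=1/x$ and use $\mathbb E(1+\xi^2)^{-1}=1/2$. Some $A_i$ then has $T(A_i)\ge1/(2\gamma)$, that is, $\tau_{\rm int}(A_i)\ge1/\gamma-1$. Choosing $f=M_F$ proves part 1. A $\lambda_2$-eigenfunction has $\gamma=1/t_{\rm rel}$, which gives the lower bound in part 2. The upper bound is $T\le t_{\rm rel}$.

For part 3 take $\psi(x)=(1-x)_+^k$. Under either hypothesis this is at most $(1-x)^k$ on the spectrum of $\mathcal L$. In continuous time take $\psi(x)=e^{-tx}$. Dominated convergence and Craig's (1991) formula $\mathbb Ee^{-s(1+\xi^2)}=\operatorname{erfc}\sqrt s$ finish the proof. $\square$

## S3 Proof of Corollary 3

Take $A$ from Corollary 2(2), and let $u$ be the centered solution of $\mathcal Lu=\mathbf 1_A-p$. By the spectral theorem,

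$$\sigma^2:=\tau_{\rm int}(A)\,p(1-p)=\langle\mathbf 1_A-p,\,u+Pu\rangle=\|u\|^2-\|Pu\|^2 .$$

For small $\varepsilon$, the symmetric edge weights $\pi(z)P(z,z')[1+\varepsilon u(z)+\varepsilon u(z')]$ define a reversible kernel $P_\varepsilon$. Its stationary law is $\pi_\varepsilon=\pi\,[1+\varepsilon(u+Pu)]$, so $\pi_\varepsilon(A)=p+\varepsilon\sigma^2$. On the edges of $P$,

$$\frac{P_\varepsilon(z,z')}{P(z,z')}=1+\varepsilon\,\frac{u(z')-Pu(z)}{1+\varepsilon(u+Pu)(z)}.$$

Set $\varepsilon=x/(\sigma\sqrt n)$, and write this ratio at $(Z_t,Z_{t+1})$ as $1+D_t$. Under $P$, the $D_t$ are martingale differences of size $O(n^{-1/2})$. The ergodic theorem gives $\sum_{t<n}D_t^2\to x^2$. The initial density ratio tends to one. By the martingale central limit theorem and Taylor expansion, the path likelihood ratio $R_n$ converges in law to $e^{xG-x^2/2}$, with $G$ standard normal.

Let $E_n=\{C_n<p+x\sigma/\sqrt n\}$. Validity gives $\limsup_n\mathbb P_{P_\varepsilon}(E_n)\le\delta$. For every $c>0$,

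$$\mathbb P_P(E_n)\le c^{-1}\mathbb P_{P_\varepsilon}(E_n)+\mathbb E_P(1-R_n/c)_+ .$$

With $c=e^{x(x-z_\delta)-x^2/2}$, the last term tends to $\Phi(x-z_\delta)-\delta/c$. Hence $\limsup_n\mathbb P_P(E_n)\le\Phi(x-z_\delta)$. Finally, $\sigma^2\ge(t_{\rm rel}-1)p(1-p)$. $\square$

## S4 Proof of Theorem 4

*Step 1: the inequality.* Given $h$ as in (1), use $U(y)=h(y^{-2})$, with $U(0)=0$, in Step 3 of Appendix S2. By (S2), each $g_b$ is a step function of $f$ with at most $K$ jumps. The substitution $s=e^{-2x}$ gives $\int h^2=2\int\omega^2$ and

$$\int_0^\infty\Big(\frac1s\int_0^sh\Big)^2ds=\iint\frac{h(s)h(s')}{\max(s,s')}\,ds\,ds'=4\iint e^{-|x-x'|}\omega(x)\omega(x')\,dx\,dx' .$$

The Fourier transform of $e^{-|x|}$ is $2/(1+\xi^2)$. One quarter of the quotient in (1) therefore equals $\int(1+\xi^2)^{-1}d\kappa$. Apply (S4) with $\psi(x)=1/x$ and take the supremum over $h$.

The maximum of $T$ over step functions of $f$ with at most $K$ jumps is attained, because these form a finite union of finite-dimensional spaces. That maximum is thus at least $c_K/\gamma$.

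*Step 2: a spline problem.* Put $\varphi(x)=\int_x^\infty e^{x-x'}\omega(x')\,dx'$, so that $\varphi-\varphi'=\omega$. This operation sends $e^{-(x-x_j)}\mathbf 1\{x>x_j\}$ to $\frac12e^{-|x-x_j|}$. As $h$ varies, $\varphi$ ranges over the nonzero functions

$$\varphi(x)=\sum_{j=1}^K\beta_je^{-|x-x_j|}.\tag{S5}$$

Equivalently, $\varphi$ is continuous, square integrable, and satisfies $\varphi''=\varphi$ away from $K$ knots. Plancherel's theorem gives

$$c_K=\sup_\varphi\frac{\int\varphi^2}{\int(\varphi^2+\varphi'^2)}=\frac1{1+\eta_K},\qquad \eta_K=\inf_\varphi\frac{\int\varphi'^2}{\int\varphi^2}.$$

Two exponentials in (S5) with knots a distance $d$ apart have $L^2$ inner product $(1+d)e^{-d}$ and $H^1$ inner product $2e^{-d}$. Thus $c_1=1/2$. For $K=2$, their sum and difference diagonalize both forms, and the sum has the larger quotient. Hence

$$c_2=\sup_{d>0}\frac12\Big(1+\frac d{1+e^d}\Big).$$

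The maximizer satisfies $(d-1)e^d=1$. There, $d/(1+e^d)=d-1=W(1/e)$.

*Step 3: one cell.* Consider consecutive knots at distance $2d$. Let $\varphi$ equal $u-z$ at the left knot and $u+z$ at the right knot. In coordinates centered on the cell, $\varphi(x)=u\cosh x/\cosh d+z\sinh x/\sinh d$. Put

$$t=\tanh d,\qquad \alpha=t-(1-t^2)d=\sum_{k\ge1}\frac{2t^{2k+1}}{4k^2-1}.$$

The coefficients of this series sum to one, so $\frac23t^3\le\alpha\le t^3$. Direct integration gives

$$\int_{\rm cell}\varphi'^2=\alpha u^2+\frac{2t-\alpha}{t^2}z^2,\qquad \int_{\rm cell}\varphi^2=(2t-\alpha)u^2+\frac\alpha{t^2}z^2.\tag{S6}$$

*Step 4: lower bound on $\eta_K$.* Let $0<\eta\le1/2$ and $|v|\le1/4$. By (S6),

$$\int_{\rm cell}(\varphi'^2-\eta\varphi^2)\ge\Big(\tfrac23t^3-2\eta t\Big)u^2+\frac{2-\frac32t^2}t\,z^2 .$$

Subtract $4vuz$ and minimize over $z$, using $(1-\frac34t^2)^{-1}\le1+3t^2$ on $[0,1]$. Then minimize over $t\ge0$. This gives

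$$\int_{\rm cell}(\varphi'^2-\eta\varphi^2)-4vuz\ \ge\ \Big[\tfrac23(1-9v^2)t^3-2(v^2+\eta)t\Big]u^2\ \ge\ -\Delta(v)u^2,\tag{S7}$$

where

$$\Delta(v)=\frac{4(v^2+\eta)^{3/2}}{3\sqrt{1-9v^2}}.$$

Suppose that numbers $\frac14\ge v_1>\dots>v_K\ge-\frac14$ satisfy

$$v_j-v_{j+1}\ge\Delta\Big(\frac{v_j+v_{j+1}}2\Big),\qquad 1\le j<K.\tag{S8}$$

We claim that $\eta_K\ge\eta$. Add knots with zero coefficients if necessary, so that $x_1<\dots<x_K$. On the $j$th cell, apply (S7) with $v=(v_j+v_{j+1})/2$:

$$\int_{x_j}^{x_{j+1}}(\varphi'^2-\eta\varphi^2)\ge4vuz-(v_j-v_{j+1})(u^2+z^2)=v_{j+1}\varphi(x_{j+1})^2-v_j\varphi(x_j)^2 .$$

These bounds telescope to $v_K\varphi(x_K)^2-v_1\varphi(x_1)^2$. The two unbounded intervals contribute $\frac{1-\eta}2[\varphi(x_1)^2+\varphi(x_K)^2]$. Since $(1-\eta)/2\ge1/4$, the total is nonnegative, which proves the claim.

To arrange (S8), fix $0<\varepsilon<1/2$ and set $\eta=3(1-2\varepsilon)/(2K)$. Let $\sigma_1,\dots,\sigma_K$ be equally spaced from $1-\varepsilon$ down to $-(1-\varepsilon)$. Put

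$$v_j=\sqrt\eta\,\zeta(\sigma_j),\qquad \zeta(\sigma)=\frac\sigma{\sqrt{1-\sigma^2}},$$

and note that $\zeta'=(1+\zeta^2)^{3/2}$. As $K\to\infty$, we have $\max_j|v_j|\to0$. Uniformly in $j$, the two sides of (S8) are respectively

$$(1+o(1))\,\frac{2(1-\varepsilon)}K\sqrt\eta\,\zeta'(\sigma_j)\qquad\text{and}\qquad(1+o(1))\,\frac{2(1-2\varepsilon)}K\sqrt\eta\,\zeta'(\sigma_j).$$

So (S8) holds for large $K$. Letting $\varepsilon\to0$ gives $\liminf K\eta_K\ge3/2$.

*Step 5: upper bound on $\eta_K$.* Let $\mathcal I$ be the maximal closed interval around zero on which $\cos\ge0$. We interpolate $\chi=\cos^{3/2}$, a profile suggested by the extremals of Sz.-Nagy's (1941) inequality. It is $C^1$ on $\mathcal I$, and

$$\int_{\mathcal I}\cos=2,\qquad\int_{\mathcal I}\chi^2=\frac43,\qquad\int_{\mathcal I}\chi'^2=\frac32 .$$

Fix a continuous positive probability density $\varrho\ge\frac{1-\varepsilon}2\cos$ on $\mathcal I$. Let $s_1<\dots<s_K$, including the endpoints, divide $\mathcal I$ into cells of equal $\varrho$-mass. Put $L=\sqrt{3K/2}$. Take the spline with knots $x_j=Ls_j$ and values $\varphi(x_j)=\chi(s_j)$. It vanishes outside $L\mathcal I$.

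The half-lengths of its cells are $d_j=(1+o(1))L/(2K\varrho(s_j))$, which tend to zero uniformly. Hence $t\sim d_j$ and $\alpha\sim\frac23d_j^3$ in (S6). Convergence of Riemann sums gives

$$\int\varphi^2\ge(1+o(1))\frac{4L}3,\qquad \int\varphi'^2\le(1+o(1))\Big[\frac{L^3}{12K^2}\int_{\mathcal I}\frac{\chi^2}{\varrho^2}+\frac3{2L}\Big].$$

Since $\int_{\mathcal I}\chi^2/\varrho^2\le8/(1-\varepsilon)^2$, we obtain $\limsup K\eta_K\le\frac34[(1-\varepsilon)^{-2}+1]$. Let $\varepsilon\to0$. Together with Step 4, this gives $\eta_K\sim3/(2K)$. $\square$

## S5 Proof of Theorem 5

For $0<\beta<1/2$, put

$$a=\frac{1-\beta}4,\qquad b=\frac{1+\beta}4,\qquad \vartheta=\frac ab,\qquad N=\lceil\beta^{-3}\rceil .$$

The chain on $\{0,\dots,N\}$ moves down from each $i\ge1$ with probability $b$. It moves up from $1\le i<N$ with probability $a$, and from $0$ with probability $\varepsilon\le1/2$. Otherwise it holds. It is lazy and reversible, with $\pi_i=\pi_0(\varepsilon/a)\vartheta^i$ for $i\ge1$. We first let $\varepsilon\to0$ with $\beta$ fixed.

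*Step 1: relaxation time.* By continuity of eigenvalues, $\lambda_2$ tends to the top eigenvalue of $P$ restricted to $\{1,\dots,N\}$. That matrix is similar to a symmetric tridiagonal matrix with off-diagonal entries $\sqrt{ab}$. Its diagonal entries are $1/2$, except that the last is $1/2+a$.

The row sums are at most $\frac12+2\sqrt{ab}$. The Rayleigh quotient at the constant vector is at least $\frac12+2\sqrt{ab}\,(1-1/N)$. Therefore

$$\lim_{\varepsilon\to0}(1-\lambda_2)=\frac{1-\sqrt{1-\beta^2}}2+O(1/N)=\frac{\beta^2}4+O(\beta^3).\tag{S9}$$

*Step 2: statistics with $K+1$ values.* Summing the Poisson equation over $\{i,\dots,N\}$ gives the birth–death formula

$$T(g)\operatorname{Var}g=\sum_{i=1}^N\frac1{b\pi_i}\Big(\sum_{j\ge i}\pi_j(g_j-\pi g)\Big)^2 .$$

Subtract a constant so that $g_0=0$. Then $\pi g=O(\varepsilon)\max|g|$. Divide this form and the variance by $\pi_0\varepsilon/a$. Both converge as quadratic forms on $\mathbb R^N$, and the limiting variance is positive definite. So, uniformly in $g\ne0$,

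$$T(g)\to T^0(g):=\frac{\sum_{i=1}^N\vartheta^{-i}\big(\sum_{j\ge i}\vartheta^jg_j\big)^2}{b\sum_{j=1}^N\vartheta^jg_j^2}.$$

Let $h=|g_j|$ on $(\vartheta^{j+1},\vartheta^j]$ for $1\le j\le N$, and $h=0$ elsewhere. Put $H(s)=\int_0^sh$. Then $\int h^2=(1-\vartheta)\sum_j\vartheta^jg_j^2$. Since $H$ is nondecreasing,

$$\int_{\vartheta^i}^{\vartheta^{i-1}}\frac{H(s)^2}{s^2}\,ds\ge(1-\vartheta)\vartheta^{-i}H(\vartheta^i)^2=(1-\vartheta)^3\vartheta^{-i}\Big(\sum_{j\ge i}\vartheta^j|g_j|\Big)^2 .$$

If $g$ has at most $K+1$ values, then $h$ has at most $K$ positive values. Its decreasing rearrangement is admissible in (1), has the same $L^2$ norm, and has a primitive at least $H$. Hence

$$T^0(g)\le\frac{4c_K}{b(1-\vartheta)^2}=\frac{4(1+\beta)\,c_K}{\beta^2}.\tag{S10}$$

*Step 3: autocorrelations of events.* Complementing $A$ does not change $\rho_k(A)$, so assume $0\notin A$. By reversibility,

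$$\mathbb P(Z_0\in A,\ Z_k\in A)\le2\,\mathbb P(Z_0\in A,\ Z_k\ge Z_0).$$

It follows that

$$\rho_k(A)=\frac{\mathbb P(Z_k\in A\mid Z_0\in A)-\pi(A)}{1-\pi(A)}\le\mathbb P(Z_k\in A\mid Z_0\in A)\le2\max_{i\ge1}\mathbb P_i(Z_k\ge i).$$

Let $S_k$ be a sum of $k$ independent steps equal to $1,-1,0$ with probabilities $a,b,\frac12$. Drive the chain with $\varepsilon=0$ by these steps, starting from $i\ge1$. Before absorption at zero, $Z_k\le i+S_k$. After absorption, $Z_k<i$. The chain with $\varepsilon>0$ can be coupled to agree with it for $k$ steps, except with probability $k\varepsilon$. Thus

$$\max_A\rho_k(A)\le2\,\mathbb P(S_k\ge0)+2k\varepsilon.\tag{S11}$$

*Step 4: the limit.* For each $\beta$, choose $\varepsilon\le\beta^3$ so small that $1-\lambda_2$ is within $\beta^3$ of its limit and $T\le T^0+1$. Let $\beta\to0$. By (S9), $t_{\rm rel}\sim4/\beta^2$. By (S10), $\limsup T_K/t_{\rm rel}\le c_K$ for every $K$.

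The steps of $S_k$ have mean $-\beta/2$ and variance tending to $1/2$. If $k\sim4s/\beta^2$, the central limit theorem shows that the right side of (S11) tends to $2\Phi(-\sqrt{2s})=\operatorname{erfc}\sqrt s$. Theorem 4 and Corollary 2(3) supply the matching lower bounds. $\square$

## S6 Proof of Theorem 6

Fix integers $m\ge1$ and $2m\le D<D'<N$. The chain follows the cycle $1\to2\to\dots\to N\to1$. From each $j\in\{D,\dots,D'\}$ it may instead enter its own directed side path of $m$ states, which returns to state $1$.

Choose the branching probabilities so that a tour from state $1$ exits at $j$ with probability $p_j=m/(2j^2)$. Sums over $j$ below run from $D$ to $D'$. A tour completes the cycle with probability $p_0=1-\sum_jp_j\ge1-m/D$. The chain is irreducible. It is aperiodic because tours of lengths $D+m$ and $D+m+1$ both occur.

Let $\ell\ge N/2$ be the mean tour length, and $v(z)$ the probability that a tour visits $z$. Then $\pi=v/\ell$. Let $S_j$ be the sum of $g-\pi g$ along the tour that exits at $j$, and $S_0$ the sum along the full cycle. The regenerative variance formula (Meyn and Tweedie 2009, Section 17.2) says that the asymptotic variance is the mean squared centered tour sum divided by $\ell$. Thus

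$$\tau_{\rm int}(g)=\frac{p_0S_0^2+\sum_jp_jS_j^2}{\sum_zv(z)(g(z)-\pi g)^2}.$$

Since $p_0S_0=-\sum_jp_jS_j$, Cauchy–Schwarz shows that the numerator lies between $\sum_jp_jS_j^2$ and $p_0^{-1}\sum_jp_jS_j^2$.

*Events.* Assume $\pi(A)\le1/2$. Let $n_j=|A\cap\{1,\dots,j\}|$ and $n=n_{D'}$. Let $m_j$ count the states of $A$ on side path $j$. Then

$$S_j=n_j+m_j-(j+m)\pi(A),\qquad v(A)\ge p_0n+\sum_jp_jm_j .$$

We have

$$\sum_jp_jn_j^2\le\frac m2\sum_{i\ge1}\frac{\min(i,n)^2}{i^2}\le mn,\qquad \sum_jp_jm_j^2\le m\sum_jp_jm_j,\qquad 2\sum_jp_jn_jm_j\le\frac{2m^2n}D .$$

Hence $\sum_jp_j(n_j+m_j)^2\le m(1+2m/D)\,v(A)/p_0$.

Put $C=\sum_jp_j(j+m)^2$, which does not depend on $N$. The centering terms have weighted squared sum $C\pi(A)^2\le Cv(A)/\ell$. The denominator is $v(A)(1-\pi(A))$. By Minkowski's inequality, as $N\to\infty$,

$$\tau_{\rm int}(A)\le\frac{m(1+2m/D)}{(1-m/D)^2}+o(1),\tag{S12}$$

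uniformly over events with $\pi(A)\le\ell^{-1/2}$. For the remaining events, the denominator is at least $\sqrt\ell/2$, while $|S_j|\le j+m$ bounds the numerator by $C/p_0$. So (S12) holds uniformly over all events.

*A slower real statistic.* Put $g(i)=i^{-1/2}$ at cycle states $i\le D'$, and $g=0$ on the rest of the cycle. On side path $j$, put $g=\sqrt j/m$. The denominator is at most

$$\sum_zv(z)g(z)^2\le\sum_{i\le D'}\frac1i+\sum_j\frac1{2j}\le\frac32(1+\log D').$$

As $N\to\infty$, we have $\pi g\to0$, and so $\lim S_j\ge3\sqrt j-2$. The numerator therefore has lower limit at least

$$\sum_j\frac m{2j^2}(3\sqrt j-2)^2=\frac{9m}2\log D'+O_{m,D}(1).$$

Letting $N\to\infty$ and then $D'\to\infty$ gives $\liminf\tau_{\rm int}(g)\ge3m$. Next let $D\to\infty$, so that the bound (S12) tends to $m$. Since $T=(1+\tau_{\rm int})/2$, the ratio $T(g)/\max_AT(A)$ has lower limit at least $(3m+1)/(m+1)$. This tends to three as $m\to\infty$. $\square$
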